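# Safe Control with Partial Information: A Nearly Optimal Separation Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to keep a linear system within symmetric state and input constraints when measurements are noisy and incomplete, and when the uncertainty couples different times, as an unknown parameter does. The optimal controller requires dynamic programming over sets, and linear controllers can be worse by a polynomial factor. We prove that a separation principle holds up to logarithmic factors. A reweighted set-membership estimator, followed by nominal predictive control, runs in polynomial time. It is safe whenever *any* causal controller is safe under polylogarithmically larger uncertainty. The guarantee extends to the infinite horizon and to experiments on systems with unknown dynamics. With ordinary least squares as the estimator, the loss can be polynomial. No polynomial-time controller has constant loss unless NP ⊆ P/poly.

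## 1 Introduction

A controller that learns must act before it knows what it is controlling. Its model is coarse, and its sensors report only part of the state, with errors. Under hard constraints, each input has to be safe for every explanation of the data that remains possible.

Dean, Tu, Matni and Recht [1] treat this problem for the constrained linear quadratic regulator with exact state measurements. They obtain a robust linear controller from a convex program and add excitation to its inputs. Their guarantees are conditional on the feasibility of that program. When it is infeasible, safe operation may still be possible, for two reasons. Nonlinear feedback can tolerate much more uncertainty than linear feedback, and a fixed model error can be learned and cancelled. We ask whether an efficient controller can be safe in nearly all cases where safety is possible.

We show that it can, even without state measurements. Our controller selects one explanation of the data and plans as though it were true. Its worst-case peak is within a polylogarithmic factor of the best achieved by any causal controller, with no restriction on the comparator's form or computation. We know of no earlier efficient controller with a subpolynomial ratio for general output feedback or time-coupled uncertainty.

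The main obstacle is that a new measurement can overturn the entire estimate, while past inputs cannot be withdrawn. Standard estimators can be led to change their minds repeatedly, and we show that this breaks certainty equivalence. We construct an estimator whose revisions obey martingale-type bounds on every trajectory. We then prove that these bounds suffice for planning.

Our second contribution applies this principle to safe learning. We compete with all adaptive controllers in carrying out an experiment of arbitrary amplitude on an uncertain system, and we give an infinite-horizon controller that allows persistent excitation. Finally, we prove that a nearly logarithmic loss is unavoidable for efficient controllers, under a standard complexity assumption.

Work following [1] has concentrated on regret with full state observation. It covers linear baselines [2], scalar systems [3] and chance constraints [4]. Exact minimax output feedback is described by dynamic programming over sets of possible states [5] and by set-valued observers [6], and nonlinear controllers can outperform linear ones [7]. Tractable alternatives include tubes [8], affine feedback from purified outputs [9], and adaptive predictive control [10, 11]. These give sufficient conditions for safety, without a ratio to the optimal controller.

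Such ratios are studied in adjustable robust optimization. Affine policies lose a square root of the dimension in two-stage covering problems [12], which improves to a logarithm for budgeted sets with nonnegative recourse [13]. For multistage problems, Thomä et al. [14] obtain square-root guarantees from piecewise affine policies.

Several of our tools have precedents. Ho et al. [15] pair a nominal controller with a consistent model that moves little, and bound the number of mistakes. Our estimator combines multiplicative weights with adaptive proximal regularization [16]. Greedy $\ell_p$ minimization comes from online load balancing [17]. The dyadic decompositions are those of the Rademacher–Menshov inequality and of triangular truncation [18]. Testing an arbitrary rule on a random signal that is admissible with high probability is familiar from minimax estimation [19].

### 1.1 System Model

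For $t=1,\dots,T_0$, consider
$$x_{t+1}=A_tx_t+B_tu_t+W_t\xi,\qquad y_t=C_tx_t+V_t\xi,\qquad x_1=W_0\xi .$$
The vector $\xi$ collects everything unknown, including process noise, sensor noise, the initial state and parameters. It lies in a bounded set
$$\Xi=\{\xi:\ \|H_b\xi\|_1\le 1\ \text{ for every block } b\},$$
where the matrices $H_b$ have $q$ rows in total. Blocks with one row describe any symmetric polytope by its facets. Larger blocks describe budgets, as well as the $\ell_\infty\to\ell_\infty$ balls of model errors used in [1].

The constraints are $\|z\|_\infty\le1$, where $z\in\mathbb R^m$ is a linear function of the state and input trajectories. Eliminating the state, and subtracting the known effect of past inputs from $y_t$ as in [9], gives the equivalent description
$$z=P\xi+\sum_t G_tu_t,\qquad o_t=M_t\xi .\tag{1.1}$$
Conversely, any data $(P,G_t,M_t)$ arise from a system whose state accumulates $z$.

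Let $T$ be the least power of two exceeding $T_0$. For the analysis, we append steps with $G_t=0$ and $M_t=I$ up to time $T$. Define
$$\Xi_t=\{\xi'\in\Xi: M_s\xi'=o_s\ \ \forall s\le t\},\qquad N_t=\bigcap_{s\le t}\ker M_s,\qquad E_t=\operatorname{range}[G_t\ \cdots\ G_T].$$
These are the consistent explanations, the directions not yet observed, and the corrections still available. All three shrink with $t$. We have $\Xi_0=\Xi$, $\Xi_T=\{\xi\}$ and $E_T=\{0\}$, and $N_0$ is the whole space.

### 1.2 Notation

Throughout, $p$ is the least even integer with $2^p\ge 8mqT$, and $p'=p/(p-1)$. The signed power $a^{\langle s\rangle}=\operatorname{sign}(a)|a|^s$ acts entrywise. The gap in Young's inequality is
$$D(h,\zeta)=\tfrac1{p'}\|h\|_{p'}^{p'}+\tfrac1p\|\zeta\|_p^p-\langle h,\zeta\rangle\ \ge 0 .$$
For a matrix, $\|\cdot\|_\infty$ is the $\ell_\infty\to\ell_\infty$ norm. The symbol $\lesssim$ hides absolute constants.

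For $0\le\ell\le\log_2T$, the *level* $\mathcal I_\ell$ is the partition of $(0,T]$ into intervals of length $2^\ell$. These intervals are called dyadic. There are at most $p$ levels. For $I=(s,t]$, write $\delta_Ig=g_t-g_s$. The square functions of a family of vectors and of a sequence are
$$\mathsf S\{a_i\}=\sum_j\Big(\sum_i a_{i,j}^2\Big)^{1/2},\qquad \mathsf S_\ell(g)=\mathsf S\{\delta_Ig: I\in\mathcal I_\ell\}.$$

### 1.3 Optimal Control Problem

A controller is any family of functions $u_t=\pi_t(o_1,\dots,o_t)$. Our baseline is
$$\gamma_\star=\inf_\pi\ \sup_{\xi\in\Xi}\ \|z\|_\infty .\tag{1.2}$$
Scaling $\Xi$ scales $\gamma_\star$ by the same factor. Thus $1/\gamma_\star$ is the supremum of the uncertainty levels at which safety is possible.

## 2 Certainty-Equivalent Control

The controller has two parts. Apart from the choice of $p$, the estimator ignores the constraints and the planner ignores the uncertainty set. Both are analyzed with the following lemma, proved in Appendix A.

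**Lemma 2.1.**

1. For all $h,\zeta$, we have $\|h^{\langle p'/2\rangle}-\zeta^{\langle p/2\rangle}\|_2^2\le 2p\,D(h,\zeta)$.
2. Let $g_0=0,g_1,\dots,g_T\in\mathbb R^k$ with $k\le2^p$, and let $f_t=g_t^{\langle p'/2\rangle}$. Suppose that $\sum_{I\in\mathcal I_\ell}\|\delta_If\|_2^2\le Q^2$ for every $\ell$. Then, for all $t$ and $\ell$,
$$\|f_t\|_2\le pQ,\qquad \mathsf S_\ell(g)\le4Q\,(pQ)^{1-2/p}.$$

### 2.1 A Reweighted Estimator

The estimator minimizes a convex penalty over the consistent set. Whenever a block of the estimate moves, on any time scale, it makes further movement of that block more expensive.

Put $f_b(\xi)=(H_b\xi)^{\langle p'/2\rangle}$. Start with $\hat\xi_0=0$, weights $\lambda_{0,b}=1$, and $R_0(\xi)=\sum_bD(H_b\xi,0)$. After observing $o_t$, set
$$
\begin{aligned}
\hat\xi_t&=\operatorname*{argmin}_{\Xi_t}R_{t-1},\qquad\quad \zeta_{t,b}=(H_b\hat\xi_t)^{\langle p'-1\rangle},\\
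\mu_{t,b}&=\frac1{32p^2}\sum_{s:\ (s,t]\text{ dyadic}}\lambda_{s,b}\,\|f_b(\hat\xi_t)-f_b(\hat\xi_s)\|_2^2,\\
\lambda_{t,b}&=\lambda_{t-1,b}+\mu_{t,b},\qquad R_t(\xi)=R_{t-1}(\xi)+\sum_b\mu_{t,b}\,D(H_b\xi,\zeta_{t,b}).
\end{aligned}\tag{2.1}
$$
We allow three numerical errors:

- $\hat\xi_t\in\Xi_t$ may miss the minimum value by $1/T$.
- $\zeta_{t,b}$ may be any vector with $\|\zeta_{t,b}\|_p\le1$ and $D(H_b\hat\xi_t,\zeta_{t,b})\le1/T$.
- $\mu_{t,b}$ may be rounded up by at most $1/T$.

**Proposition 2.2.** *For every $\xi\in\Xi$, block $b$ and level $\ell$, we have $\mathsf S_\ell(H_b\hat\xi)\le128p^4$. If $H_b$ has one row, the bound improves to $12p^{3/2}$.*

If $\xi$ were random and $\hat\xi_t$ were its conditional mean, martingale inequalities would give bounds of this type on average. Here there is no prior, and the bounds hold for all blocks on every trajectory.

*Proof.* Let $\Lambda=\sum_b\lambda_{T,b}$ and $\rho_t=\min_{\Xi_t}R_t$. The functions $R_t$ increase with $t$, and $\rho_0=0$. The tolerances give
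$$R_t(\hat\xi_t)\le\rho_t+\Big(1+\sum_b\mu_{t,b}\Big)\Big/T\le\rho_t+\Lambda/T .$$
Since $D(h,\zeta)\le2$ when $\|h\|_1\le1$ and $\|\zeta\|_p\le1$, we also have $\rho_T\le2\Lambda$.

Up to an affine function, $R_s(\xi)$ equals $\sum_b\lambda_{s,b}\|H_b\xi\|_{p'}^{p'}/p'$. Let $\xi^\circ$ minimize it over $\Xi_s$. For any $\xi'\in\Xi_s$, first-order optimality and Lemma 2.1(1) give
$$R_s(\xi')-\rho_s\ge\sum_b\lambda_{s,b}D\big(H_b\xi',(H_b\xi^\circ)^{\langle p'-1\rangle}\big)\ge\frac1{2p}\sum_b\lambda_{s,b}\|f_b(\xi')-f_b(\xi^\circ)\|_2^2 .$$
For $I=(s,t]$, apply this to $\hat\xi_s$ and $\hat\xi_t$, which both lie in $\Xi_s$. Using $R_s\le R_t$, we obtain
$$\sum_b\lambda_{s,b}\|\delta_If_b(\hat\xi)\|_2^2\le4p\,(\rho_t-\rho_s+2\Lambda/T).$$
Over one level, the right side sums to at most $16p\Lambda$. The initial weights and the rounding errors each contribute at most $q$ to $\Lambda$. Summing the weight updates over at most $p$ levels therefore gives $\Lambda\le2q+\Lambda/2$. Hence $\Lambda\le4q\le2^p$.

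On the other hand, every dyadic interval $I=(s,t]$ satisfies
$$\lambda_{t,b}\ge\lambda_{s,b}\Big(1+\frac{\|\delta_If_b(\hat\xi)\|_2^2}{32p^2}\Big).$$
The fraction is at most one, because $\|f_b\|_2\le1$ on $\Xi$. Multiplying along a level and using $1+x\ge2^x$ on $[0,1]$ yields
$$\sum_{I\in\mathcal I_\ell}\|\delta_If_b(\hat\xi)\|_2^2\le32p^3=:Q^2 .$$
Lemma 2.1(2) now gives $\mathsf S_\ell(H_b\hat\xi)\le4pQ^2=128p^4$. For one row, the map $f\mapsto f^{\langle2/p'\rangle}$ is 2-Lipschitz on $[-1,1]$, which gives the bound $2Q\le12p^{3/2}$. ∎

### 2.2 Nominal Planning

At time $t$, the planner treats $\hat\xi_t$ as exact and chooses the remaining inputs to minimize the $\ell_p$ norm of the predicted output:
$$z_t=\operatorname{argmin}\Big\{\|z'\|_p:\ z'\in P\hat\xi_t+\sum_{s<t}G_su_s+E_t\Big\}.\tag{2.2}$$
Given a tolerance $\varepsilon>0$, it computes a plan whose predicted output $\tilde z_t$ satisfies $\|\tilde z_t-z_t\|_\infty\le\varepsilon/(8p^3T)$. It applies the first input of that plan. While all observations are zero, we take the estimate and plan to be exactly zero.

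With $z_0=\tilde z_0=0$, the affine space in (2.2) is $z_{t-1}+d_t+E_t$, where
$$d_t=P(\hat\xi_t-\hat\xi_{t-1})+(\tilde z_{t-1}-z_{t-1}).\tag{2.3}$$
Write $d_I=\sum_{t\in I}d_t$.

**Proposition 2.3.** *Suppose that for every level $\ell$, and all vectors $a_I\perp E_{s+1}$ indexed by $I=(s,t]\in\mathcal I_\ell$,*
$$\sum_{I\in\mathcal I_\ell}\langle a_I,d_I\rangle\le\Gamma\,\mathsf S\{a_I\}.\tag{2.4}$$
*Then $\|z_t\|_p\le8p^3\Gamma$ for every $t$.*

Condition (2.4) tests each revision only in directions that the remaining inputs cannot correct.

*Proof.* Let $\Psi(z)=\|z\|_p^p/p$, $g_t=\nabla\Psi(z_t)=z_t^{\langle p-1\rangle}$, and $f_t=z_t^{\langle p/2\rangle}$. Optimality gives $g_t\perp E_t$. Since the spaces shrink, $g_s\perp E_t$ whenever $s\le t$.

By convexity,
$$\Psi(z_\tau)-\Psi(z_{\tau-1})\le\langle g_\tau,z_\tau-z_{\tau-1}\rangle=\langle g_\tau,d_\tau\rangle .$$
For $I=(s,t]$, we also have $\langle g_s,z_t-z_s\rangle=\langle g_s,d_I\rangle$. Therefore
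$$D(g_s,z_t)=\Psi(z_t)-\Psi(z_s)-\langle g_s,z_t-z_s\rangle\le\sum_{\tau\in I}\langle g_\tau-g_s,d_\tau\rangle=:X_I .$$

If $I$ has length one, then $X_I=\langle\delta_Ig,d_I\rangle$ and $\delta_Ig\perp E_{s+1}$. Thus (2.4) gives $\sum_{I\in\mathcal I_0}X_I\le\Gamma\,\mathsf S_0(g)$. A longer interval, with left half $I^-$ and right half $I^+$, satisfies
$$X_I=X_{I^-}+X_{I^+}+\langle\delta_{I^-}g,\ d_{I^+}\rangle .$$
The choice $a_{I^+}=\delta_{I^-}g$, $a_{I^-}=0$ is admissible in (2.4). Passing from level $\ell$ to level $\ell+1$ therefore increases $\sum_IX_I$ by at most $\Gamma\,\mathsf S_\ell(g)$. It follows that on every level,
$$\sum_IX_I\le p\,\Gamma\max_\ell\mathsf S_\ell(g).$$

Set $Q^2=\max_\ell\sum_{I\in\mathcal I_\ell}\|\delta_If\|_2^2$. The two parts of Lemma 2.1 give
$$Q^2\le2p\cdot p\Gamma\cdot4Q(pQ)^{1-2/p},$$
so $(pQ)^{2/p}\le8p^3\Gamma$. Finally, $\|z_t\|_p=\|f_t\|_2^{2/p}\le(pQ)^{2/p}$. ∎

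### 2.3 Computation

Assume that the data and measurements are rational. Each step consists of a convex minimization over a rational polytope and an $\ell_p$ regression. The ellipsoid method [20] solves both to the required objective accuracy in polynomial time. For the planner, objective accuracy implies accuracy of the solution, since Clarkson's inequality and the optimality of $z_t$ give
$$\|\tilde z_t-z_t\|_p^p\le2^{p-1}\big(\|\tilde z_t\|_p^p-\|z_t\|_p^p\big).$$

The tolerances let us keep $\mu$, $\zeta$ and $u$ on fixed grids. The weights are at most $4q$. If each plan uses a fixed basis of columns for $E_t$, the bit length of the inputs increases by at most a fixed polynomial per step. The total running time is therefore polynomial in the input length and $\log(1/\varepsilon)$.

## 3 Suboptimality Guarantees

How much safety margin is lost by acting on a single explanation of the data? Our main result bounds the loss against the baseline (1.2).

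**Theorem 3.1.** *For every problem (1.1) and every $\xi\in\Xi$, the polynomial-time controller (2.1)–(2.2) achieves*
$$\|z\|_\infty\le K\gamma_\star+\varepsilon,\qquad K=3072\,p^{15/2}\lesssim\log^{15/2}(mqT).$$
*If every block has one row, we may take $K=288\,p^5$. In particular, with $\varepsilon=1/2$, the controller is safe for $\Xi$ whenever some controller is safe for $2K\Xi$.*

The factor $K$ depends only on the size of the problem. No assumption is made on stability, controllability, observability or excitation.

The controller does not compute $\gamma_\star$, so it gives no advance certificate of safety. This is unavoidable at the present accuracy. Even one fully observed step encodes zonotope containment, which is hard to approximate within polylogarithmic factors under standard assumptions [21].

The optimal controller enters the proof only through the following lemma.

**Lemma 3.2.** *Consider at most $T$ triples $(t_i,a_i,v_i)$ with $a_i\perp E_{t_i}$ and $v_i\in N_{t_i-1}$. Then*
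$$\sum_i\langle a_i,Pv_i\rangle\le3\sqrt p\ \gamma_\star\ \mathsf S\{a_i\}\ \max_b\mathsf S\{H_bv_i\}.$$

*Proof.* The claim is trivial if all $v_i$ vanish. Otherwise, rescale them so that $\max_b\mathsf S\{H_bv_i\}=1/\sqrt{2p}$. By changing signs, we may assume $c_i:=\langle a_i,Pv_i\rangle\ge0$. Put $\alpha=\mathsf S\{a_i\}$, and let $\xi=\sum_i\epsilon_iv_i$ with independent uniform signs $\epsilon_i$.

We first show that $\xi$ is usually admissible. Fix a block, and put $s_j=(\sum_i(H_bv_i)_j^2)^{1/2}$ and $s=\sum_js_j$, omitting zero coordinates. For $\theta>0$, Jensen's inequality gives
$$\mathbb E\,e^{\theta\|H_b\xi\|_1}\le\sum_j\frac{s_j}{s}\,\mathbb E\,e^{\theta s|(H_b\xi)_j|/s_j}\le2e^{\theta^2s^2/2}.$$
By Markov's inequality and a union bound,
$$\beta:=\mathbb P(\xi\notin\Xi)\le2qe^{-p}\le1/(4T)\le1/8 .$$

Fix $\gamma>\gamma_\star$ and a controller with worst-case peak at most $\gamma$. Let $Z$ be its output when $\xi\in\Xi$, and let $Z=0$ otherwise. Condition on all signs except $\epsilon_i$. With probability at least $1-2\beta$, both possible values of $\xi$ lie in $\Xi$. They differ by $2v_i\in N_{t_i-1}$, so they produce the same inputs before time $t_i$. The two outputs then differ by an element of $2Pv_i+E_{t_i}$, and the conditional mean of $\epsilon_i\langle a_i,Z\rangle$ is exactly $c_i$.

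In the remaining cases, at least one of the two values of $Z$ is zero. The conditional mean is then at least $-\gamma\|a_i\|_1/2\ge-\gamma\alpha/2$. Summing over $i$,
$$(1-2\beta)\sum_ic_i-T\beta\gamma\alpha\ \le\ \mathbb E\Big\langle\sum_i\epsilon_ia_i,\ Z\Big\rangle\ \le\ \gamma\,\mathbb E\Big\|\sum_i\epsilon_ia_i\Big\|_1\ \le\ \gamma\alpha .$$
Hence $\sum_ic_i\le\frac53\gamma\alpha$. Undo the scaling, use $\frac53\sqrt2<3$, and let $\gamma\downarrow\gamma_\star$. ∎

*Proof of Theorem 3.1.* Fix $\xi$ and the resulting trajectory. For $I=(s,t]$, both $\hat\xi_s$ and $\hat\xi_t$ lie in $\Xi_s$, so $\delta_I\hat\xi\in N_s$. Apply Lemma 3.2 to the triples $(s+1,a_I,\delta_I\hat\xi)$ of one level. By Proposition 2.2,
$$\sum_I\langle a_I,P\delta_I\hat\xi\rangle\le384\,p^{9/2}\gamma_\star\,\mathsf S\{a_I\}.$$
Since $\|a_I\|_1\le\mathsf S\{a_I\}$, the numerical errors in (2.3) contribute at most $\varepsilon\,\mathsf S\{a_I\}/(8p^3)$. Thus (2.4) holds with $\Gamma=384p^{9/2}\gamma_\star+\varepsilon/(8p^3)$. For one-row blocks, $384p^{9/2}$ is replaced by $36p^2$.

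Finally, $\hat\xi_T=\xi$ and $E_T=\{0\}$, so $z_T$ is the true output. Proposition 2.3 completes the proof. ∎

For time-invariant systems, the dependence on the horizon can be removed. Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0 .\tag{3.1}$$
Let $\mathcal X=\{x:\|F_xx\|_\infty\le1\}$ and $\mathcal U=\{u:\|F_uu\|_\infty\le1\}$ be bounded, with $\ell_\infty$ radii $r_x$ and $r_u$. An output-feedback controller is *safe at level* $(\sigma_w,\sigma_v)$ if it keeps $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t\ge0$, whenever $\|w_t\|_\infty\le\sigma_w$ and $\|v_t\|_\infty\le\sigma_v$. Let $N$ be the total number of states, inputs, outputs and constraint rows.

**Theorem 3.3.** *Let $\sigma_w>0$, $\sigma_v\ge0$ and $L=\lceil2r_x/\sigma_w\rceil$. There are an explicit controller and a factor $\bar K\lesssim\log^5(NL)$ with the following property. If any controller is safe at level $(\bar K\sigma_w,\bar K\sigma_v)$, then this controller is safe at level $(\sigma_w,\sigma_v)$. Its time per step is polynomial in $L$ and the bit lengths of the data and measurements.*

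The proof, in Appendix B, splits the trajectory into overlapping windows. Its only dependence on the dynamics is through the existence of the comparator.

## 4 Learning with Control

We now let the dynamics be unknown:
$$x_{t+1}=(\hat A+\Delta_A)x_t+(\hat B+\Delta_B)u_t+w_t,\qquad y_t=Cx_t+v_t .$$
The model errors are constant, with $\|\Delta_A\|_\infty\le\varepsilon_A$ and $\|\Delta_B\|_\infty\le\varepsilon_B$, as in [1]. The noise bounds are $\sigma_w$ and $\sigma_v$.

An *experiment* is a finite trajectory $(\bar x_t,\bar u_t)$ of the nominal model, starting from the known initial state. A controller *carries it out safely* if the deviations $\tilde x_t=x_t-\bar x_t$ and $\tilde u_t=u_t-\bar u_t$ remain in $\mathcal X$ and $\mathcal U$. These sets now describe a corridor around the experiment. Put
$$\tilde\sigma_w=\sigma_w+\varepsilon_Ar_x+\varepsilon_Br_u .$$

**Theorem 4.1.** *For every experiment there are a polynomial-time adaptive controller and a factor $K$, polylogarithmic in $N$ and the length of the experiment, with the following property. If any controller carries out the experiment safely under the bounds $4K\cdot(\varepsilon_A,\varepsilon_B,\tilde\sigma_w,\sigma_v)$, then this controller does so under the bounds $(\varepsilon_A,\varepsilon_B,\sigma_w,\sigma_v)$.*

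The comparator may use any form of learning or probing. If $\varepsilon_Ar_x+\varepsilon_Br_u\le\sigma_w$, the theorem compares the original problem with the same problem scaled by $8K$. The two robust reductions in [1] charge for model error in proportion to the initial condition or the size of the operating region. Here only the corridor is charged, and the amplitude of the experiment is unrestricted.

*Proof.* Define $\omega_t=w_t+\Delta_A\tilde x_t+\Delta_B\tilde u_t$. The deviations satisfy
$$\tilde x_{t+1}=\hat A\tilde x_t+\hat B\tilde u_t+\Delta_A\bar x_t+\Delta_B\bar u_t+\omega_t,\qquad y_t-C\bar x_t=C\tilde x_t+v_t .\tag{4.1}$$
Regard $\xi=(\Delta_A,\Delta_B,\omega,v)$ as an exogenous unknown with bounds $(\varepsilon_A,\varepsilon_B,\tilde\sigma_w,\sigma_v)$. This is an instance of (1.1), with one $\ell_1$ block for each row of $\Delta_A$ and $\Delta_B$. Let $K$ be its factor in Theorem 3.1.

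Run the comparator on (4.1) with $\xi\in2K\Xi$. As long as the deviations lie in the corridor, the corresponding physical noise $w_t=\omega_t-\Delta_A\tilde x_t-\Delta_B\tilde u_t$ has norm at most $4K\tilde\sigma_w$. By causality and induction, the deviations stay in the corridor throughout. Hence $\gamma_\star\le1/(2K)$.

Now run the controller of Theorem 3.1, with $\varepsilon=1/2$, on the physical system. While the deviations lie in the corridor, $\|\omega_t\|_\infty\le\tilde\sigma_w$. The same induction proves safety. ∎

We can also sustain excitation forever. Return to the setting (3.1), with a nominal model $(\hat A,\hat B,\hat C)$ and errors $\varepsilon_A,\varepsilon_B,\varepsilon_C$. Let $\|\eta_t\|_\infty\le\sigma_\eta$, where $\|F_u\|_\infty\sigma_\eta\le1/2$, and put
$$\sigma_w'=\sigma_w+\varepsilon_Ar_x+\varepsilon_Br_u+\|\hat B\|_\infty\sigma_\eta,\qquad \sigma_v'=\sigma_v+\varepsilon_Cr_x .$$

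**Corollary 4.2.** *Build the controller of Theorem 3.3 for the nominal model, the constraints $\mathcal X/2$ and $\mathcal U/2$, and the level $(\sigma_w',\sigma_v')$. Add $\eta_t$ to its inputs. Suppose that some controller with knowledge of the true model is safe at level $3\bar K\cdot(\sigma_w',\sigma_v')$. Then the excited true system remains in $\mathcal X\times\mathcal U$ for all time.*

*Proof.* Inside the constraints, the model errors change the two disturbances by at most $\sigma_w'$ and $\sigma_v'$. By the induction above, the comparator is safe for the nominal model at level $2\bar K\cdot(\sigma_w',\sigma_v')$. Scaling by $1/2$ verifies the hypothesis of Theorem 3.3.

While the excited true system obeys the constraints, it is a nominal system with disturbances bounded by $(\sigma_w',\sigma_v')$. Theorem 3.3, the inclusion $\eta_t\in\mathcal U/2$, and induction finish the proof. ∎

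With exact state measurements and independent noise and excitation, the least-squares analysis for nonlinear policies in [2] applies to the resulting data.

## 5 Examples and Lower Bounds

We first show that the estimator cannot be replaced by a standard one.

**Proposition 5.1.** *For every power of two $k$, there is a problem with $m=T_0=k$, a box $\Xi$ with $q\lesssim k^2$, and $\gamma_\star\le1$, for which the following holds. Suppose $\hat\xi_t$ is the point of least $\ell_a$ norm in $\Xi_t$, for any fixed $1<a<\infty$. Then the exact planner (2.2) has worst-case peak at least $\sqrt k/4$.*

The case $a=2$ is constrained least squares.

*Proof.* Let $U$ be a symmetric $k\times k$ Hadamard matrix. The unknown consists of $\theta\in[-1,1]^k$ and sensor errors in $[-1,1]$. The inputs are scalars and $z=\theta-Uu$. Zero input shows that $\gamma_\star\le1$.

Write $\theta=Uc$. At step $t$, the controller receives $k$ noisy readings of $c_t$ and, if $t>1$, another $k$ noisy readings of $c_{t-1}$. Take the true $\theta$ to be zero. For signs $s_t$ chosen below, make the first batch of readings of $c_t$ equal to $s_t/2$, and the second equal to $-s_t/2$. At step $t$, the estimator minimizes
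$$\|Uc\|_a^a+k|c_t-s_t/2|^a+k\sum_{\tau<t}\big(|c_\tau-\tfrac12|^a+|c_\tau+\tfrac12|^a\big).$$
Jensen's inequality gives $\|Uc\|_a^a\ge k|c_t|^a$, with equality if only $c_t$ is nonzero. The unique minimizer therefore has $c_t=s_t/4$ and all other entries zero. It satisfies the box constraints.

The planner minimizes $\|U(c-u)\|_p$ over $u_t,\dots,u_k$. Thus $u_t-s_t/4$ depends only on earlier inputs, and one choice of $s_t$ gives $|u_t|\ge1/4$. Making this choice at each step yields $\|z\|_\infty=\|Uu\|_\infty\ge\|u\|_2\ge\sqrt k/4$. ∎

Linear controllers also lose a polynomial factor, as the familiar example of Kashin representations [22] shows. Let $U_1,U_2$ be independent random $k\times k$ orthogonal matrices. With high probability, their entries are $\lesssim\sqrt{\log k/k}$, and Kashin's theorem represents every $\xi\in[-1,1]^k$ as $[U_1\ U_2]z$ with $\|z\|_\infty\lesssim1$. Choosing such a $z$ after seeing $\xi$ is a one-step control problem. A linear rule $z=X\xi$ satisfies $[U_1\ U_2]X=I$, and taking traces gives $\|X\|_\infty\gtrsim\sqrt{k/\log k}$.

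The benefit of learning in Theorem 4.1 is visible in one dimension. Let $x_{t+1}=(1+\Delta)u_t+w_t$, with $|\Delta|\le\varepsilon_B\le1/6$, $|w_t|\le\sigma$, and the state measured. Run the ramp $\bar u_t=2^t\sigma/\varepsilon_B$ while $\bar u_t\le\sigma/\varepsilon_B^2$. Use $\tilde u_0=0$ and $\tilde u_t=-2(\tilde x_t-\tilde u_{t-1})$. Then $\tilde x_{t+1}=\omega_t-2\omega_{t-1}$ for $t\ge1$, and induction gives
$$|\tilde u_t|\le2\sigma/\varepsilon_B,\qquad |\omega_t|\le3\sigma,\qquad |\tilde x_t|\le9\sigma .$$
Treating $\Delta\bar u_t$ as fresh noise would require a state corridor of order $\sigma/\varepsilon_B$.

Finally, the polylogarithmic form of Theorem 3.1 cannot be improved to a constant.

**Theorem 5.2.** *Suppose a polynomial-time controller guarantees $\|z\|_\infty\le\kappa\gamma_\star+1$ on all problems (1.1) in which $\Xi$ is a box. If $\kappa$ is constant, then NP ⊆ P/poly. If $\kappa=\log^{1-c}(\text{input length})$ for some $c>0$, then NP has circuits of quasi-polynomial size.*

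This is a lower bound on choosing inputs. The controller is not asked to compute $\gamma_\star$. The proof is in Appendix C.

## 6 Discussion

We have shown that estimation and control can be separated in worst-case constrained problems, at a polylogarithmic cost in safety margin. The essential requirement is that the estimator limit its revisions in every block and on every time scale.

Several questions remain. The exponents $5$ and $15/2$ are far from the lower bound of about one, and the constants are too large to serve as practical design margins. We assume symmetric constraints. This is lossless for linear controllers started from rest, whose reachable sets are symmetric, but it restricts the nonlinear baseline.

Theorem 4.1 treats the product of model error and tracking error as noise, so it does not solve dual control when that product dominates. We have also optimized only the safety margin. Combining the guarantee with near-optimal quadratic cost is a natural next step.

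## A Proof of Lemma 2.1

For the first part, it suffices to treat scalars. Write $\zeta=a$ and $h=b^{\langle p-1\rangle}$, so that
$$pD=|a|^p+(p-1)|b|^p-p\,a\,b^{\langle p-1\rangle}.$$
If $ab\le0$, then $pD\ge|a|^p+|b|^p\ge\frac12(|a|^{p/2}+|b|^{p/2})^2$. Otherwise, normalize to $b=1$ and $a>0$. By convexity,
$$pD-(a^{p/2}-1)^2=2\big(a^{p/2}-1-\tfrac p2(a-1)\big)\ge0 .$$

For the second part, let $\bar f_j=\max_t|f_{t,j}|$ and $s_{\ell,j}=(\sum_{I\in\mathcal I_\ell}(\delta_If)_j^2)^{1/2}$. Each interval $(0,t]$ is a disjoint union of dyadic intervals, at most one from each level. Hence $\bar f_j\le\sum_\ell s_{\ell,j}$, and $\|\bar f\|_2\le pQ$.

Since $g=f^{\langle2-2/p\rangle}$, the mean value theorem gives $|(\delta_Ig)_j|\le2\bar f_j^{\,1-2/p}|(\delta_If)_j|$. By Cauchy–Schwarz and Hölder,
$$\mathsf S_\ell(g)\le2\sum_j\bar f_j^{\,1-2/p}s_{\ell,j}\le2k^{1/p}\|\bar f\|_2^{1-2/p}Q\le4Q(pQ)^{1-2/p}.\qquad∎$$

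## B Proof of Theorem 3.3

**The window problem.** Consider (3.1) on times $0,\dots,3L$, with three modifications:

- The disturbances are bounded by $(2\sigma_w,2\sigma_v)$ before time $2L$, and vanish from then on.
- The state is measured exactly at time $2L$.
- We add the terminal constraint $\|x_{3L}\|_\infty\le r_x/L$.

This is an instance of (1.1) with one-row blocks. Let $K=288p^5$ be its factor, and put $\bar K=8K$.

Suppose some controller is safe at level $(\bar K\sigma_w,\bar K\sigma_v)$. Let $\mathcal C\subseteq\mathcal X$ be the set of states it can reach, and put $c=\bar K\sigma_w/r_x\le1$. Every $x\in\mathcal C$ has an input $u\in\mathcal U$ such that $x^+=Ax+Bu$ satisfies $x^++w\in\mathcal C$ whenever $\|w\|_\infty\le\bar K\sigma_w$. Taking $w=0$ gives $\|x^+\|_\infty\le r_x$. Taking $w=cx^+$ then gives $x^+\in(1+c)^{-1}\mathcal C$.

By scaling and iteration, any known state in $\mathcal C$ can be steered into $(1+c)^{-L}\mathcal C$ in $L$ noiseless steps, within the constraints. Moreover, $(1+c)^L\ge2^{cL}\ge2^{2\bar K}\ge L$.

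Using the comparator until time $2L$, and this steering afterwards, solves the window problem with disturbances enlarged by $4K$. Thus $\gamma_\star\le1/(4K)$. With $\varepsilon=1/12$, Theorem 3.1 gives a window controller that keeps every constrained quantity within one third of its bound.

**Combining windows.** Extend all signals by zero to negative times. For each $i\ge-1$, run a copy of the window controller during $iL\le t<(i+3)L$. Apply the sum $u_t$ of the inputs $u_t^i$ of the active copies. At most three are active at once. The weights
$$\phi_t^i=\max\{0,\ 1-|t-(i+1)L|/L\}$$
sum to one for $t\ge0$. Each copy maintains a vector with $e^i_{iL}=0$ and
$$e^i_{t+1}=Ae^i_t+B(u^i_t-\phi^i_tu_t)+h^i_t .$$
Here $h_t^i=0$, except that $h^i_t=e^{i-2}_{t+1}$ when $t+1=(i+1)L$ and $i\ge1$. This transfers the remainder of an expiring copy.

Define the virtual state $x^i_t=\phi^i_tx_t+e^i_t$, and give copy $i$ the computable measurement
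$$\phi^i_ty_t+Ce^i_t=Cx^i_t+\phi^i_tv_t .$$
At time $(i+2)L$, its virtual state equals $e^i_t$ and is therefore known, as the window problem requires. Substitution shows that $x^i_{t+1}=Ax^i_t+Bu^i_t+w^i_t$, where
$$w^i_t=\phi^i_{t+1}w_t+(\phi^i_{t+1}-\phi^i_t)(Ax_t+Bu_t)+h^i_t .$$
Both virtual disturbances vanish from time $(i+2)L$ onward. The recursion preserves $\sum_ie^i_t=0$ over the active copies. Hence $x_t=\sum_ix^i_t$.

**Safety.** The virtual sensor errors are always admissible. Assume inductively that all virtual process disturbances before time $t$ are admissible. Extending them by zero and using causality, we obtain
$$x^i_t\in\mathcal X/3,\qquad u^i_t\in\mathcal U/3,\qquad \|Ax^i_t+Bu^i_t\|_\infty\le r_x/3 .$$
Summing gives $x_t\in\mathcal X$, $u_t\in\mathcal U$ and $\|Ax_t+Bu_t\|_\infty\le r_x$. The terminal constraint gives $\|h^i_t\|_\infty\le r_x/(3L)$. Therefore
$$\|w^i_t\|_\infty\le\sigma_w+\frac{4r_x}{3L}\le\tfrac53\sigma_w,$$
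which closes the induction.

The unused allowance $\sigma_w/3$ prevents bit lengths from accumulating. At time $(i+1)L$, for $i\ge0$, round $e^{i-1}$ to a grid of spacing $\sigma_w/3$ and make the opposite change to $e^i$. Both changes count as virtual disturbances in the preceding step, and the sum is preserved. Afterwards $e^{i-1}=x^{i-1}=-e^i$ is bounded and lies on the grid. ∎

## C Proof of Theorem 5.2

We hide the hard sequence for online load balancing [23] behind instances of satisfiability. The gadget below is a variant of one used for sparsest cut [24]. The final minimax step follows the pattern of [25].

**Lemma C.1.** *Given a formula $\varphi$ of length $n$ and an integer $J\ge2$, one can construct matrices $P_\varphi,G_\varphi$ in time $n^{O(\log J)}$ such that*
$$\max_{\|w\|_\infty\le1}\ \min_u\ \|P_\varphi w+G_\varphi u\|_\infty$$
*equals $1$ if $\varphi$ is satisfiable, and is at most $1/J$ otherwise.*

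*Proof.* The PCP theorem [26], with the standard reduction to not-all-equal 3SAT, produces an instance of polynomial size with the following property. The largest fraction $\nu$ of simultaneously satisfiable clauses is $1$ if $\varphi$ is satisfiable, and at most $1-c_0$ otherwise, for an absolute constant $c_0>0$.

Let $\pi_i>0$ be the fraction of literal occurrences belonging to variable $i$. Give that variable a real value $y_i$, with negation meaning a change of sign, and add a variable $y_0$. A clause with literal values $a,b,c$ has score $\frac14(|a-b|+|b-c|+|a-c|)$. Define matrices $X,Y$ by
$$\|Xy\|_1=\tfrac23|y_0|+\tfrac13(\text{mean score}),\qquad \|Yy\|_1=\tfrac12\sum_i\pi_i\big(|y_i+y_0|+|y_i-y_0|\big).$$
The second expression equals $\sum_i\pi_i\max(|y_i|,|y_0|)$, so $Y$ is injective.

Clipping each $y_i$ to $[-|y_0|,|y_0|]$ changes the mean score by at most $\frac32(\|Yy\|_1-|y_0|)$. After clipping, convexity bounds the mean score by $\nu|y_0|$. Consequently,
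$$\|Xy\|_1\le\tfrac{2+\nu}3|y_0|+\tfrac12\big(\|Yy\|_1-|y_0|\big)\le\tfrac{2+\nu}3\|Yy\|_1 .$$
Equality holds at an optimal $\pm1$ assignment with $y_0=1$.

The maximum of $\|Xy\|_1/\|Yy\|_1$ is multiplicative under tensor products. For the upper bound, apply the inequality along one index at a time. For the lower bound, use product vectors. Replacing $X,Y$ by tensor powers of order $O(\log J)$ therefore makes the maximum either $1$ or at most $1/J$.

By linear programming duality,
$$\min\{\|e\|_\infty: Y^\top e=X^\top w\}=\max_{y\ne0}\frac{\langle w,Xy\rangle}{\|Yy\|_1}.$$
Parametrize the solutions as $e=P_\varphi w+G_\varphi u$ and maximize over $w$. ∎

**The control problem.** Take a binary tree of depth $J$, and attach a formula of length $n$ to every non-root node $v$. If $v$ has depth $k$, its disturbance $w_v$, which lies in a unit box, is revealed at time $k$. At that time the controller chooses $u_v$, together with a vector $e_{v,j}$ for each leaf $j$ below $v$. These vectors must average to $P_vw_v+G_vu_v$. We enforce this by writing them as that average plus freely chosen vectors summing to zero.

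The objective is
$$\max_j\ \sum_{v\text{ on the path to }j}\|e_{v,j}\|_\infty .$$
Listing all signed choices of coordinates writes it as $\|z\|_\infty$. We obtain a problem (1.1) of length at most $\mathcal N=n^{O(J\log J)}$.

Suppose that the satisfiable formulas are exactly those on the path $v_1,\dots,v_J$ to one leaf $b$. Then $\gamma_\star\le3$. Indeed, choose each $u_v$ optimally. Each non-leaf path node places twice its vector on the leaves below its off-path child, and zero on the others. Every other node spreads its vector evenly. A leaf then receives at most $2$ from path nodes and at most $1$ from the rest.

**The reduction.** Choose $J$ so that $3\kappa+1<J/2$. If $\kappa$ is constant, so is $J$. If $\kappa\le\log^{1-c}\mathcal N$, a sufficiently large fixed power of $\log n$ suffices for large $n$.

Fix any distributions $\mathcal P_1$ and $\mathcal P_0$ on satisfiable and unsatisfiable formulas of length $n$. Choose $b$ uniformly. Draw the path formulas independently from $\mathcal P_1$, and give each a maximizing vertex $w_v$ from Lemma C.1. Draw all other formulas independently from $\mathcal P_0$, with $w_v=0$. Run the assumed controller, and put
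$$\ell_k=\min\{2^J,\ \|e_{v_k,b}\|_\infty\}.$$
Its guarantee implies $\sum_k\ell_k<J/2$. Hence $\mathbb E\ell_k<1/2$ for some $k$.

Now draw the path formulas deeper than $k$ from $\mathcal P_0$ instead. Given $v_k$, the controller's information at time $k$ is independent of the position of $b$ below $v_k$. The norms $\|e_{v_k,j}\|_\infty$ average at least one. This remains true after truncation, because there are at most $2^J$ leaves. In this experiment, therefore, $\mathbb E\ell_k\ge1$.

Make the replacements one node at a time. One of them increases $\mathbb E\ell_k$ by at least $1/(2J)$. The disturbance at that node is not needed to compute $\ell_k$. By averaging, we may fix all other random choices and disturbances while preserving the increase. This gives a circuit of size $\operatorname{poly}(\mathcal N)$ that takes a formula as input and has values in $[0,2^J]$. Its mean under $\mathcal P_0$ exceeds its mean under $\mathcal P_1$ by at least $1/(2J)$.

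The two distributions were arbitrary. By the minimax theorem, a single distribution over such circuits separates every unsatisfiable formula from every satisfiable one by $1/(2J)$ in mean. By Hoeffding's inequality and a union bound, some average of $O(nJ^24^J)$ sampled circuits, compared with a threshold, decides all formulas of length $n$. The resulting circuit has polynomial size when $J$ is constant, and quasi-polynomial size when $J$ is a power of $\log n$. ∎
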